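# The Critical Diameter of Manifold Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold structured prediction learns a function with values in a geodesically convex set, at rate $n^{-1/4}$, by minimizing a weighted sum of squared distances at each test point. We ask when this rate can be improved and when the minimization is tractable. On $d$-dimensional manifolds of curvature at most $1$, the worst-case answer to both questions changes when the diameter of the output set reaches $\pi/2+\Theta(d^{-2/3})$. Below this value, Fréchet means are unique and computable with polynomially many queries, and every stationary point of the objective attains the minimax rate $n^{-1/2}$. Above it, we construct convex sets on which no estimator improves on $n^{-1/4}$ and the minimization needs exponentially many queries. The threshold comes from a Jung-type inequality of sharp order, which also settles, up to constants, the first case of a question of Balser and Lytchak.

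## 1 Introduction

Many regression problems have outputs on a Riemannian manifold, such as directions, histograms or covariance matrices. Rudi, Ciliberto, Marconi and Rosasco [18] treat them within the structured prediction framework of [7, 8]. For the squared geodesic loss on a compact geodesically convex set, they prove an excess risk bound of order $n^{-1/4}$. They leave open how the geometry affects the rate, and whether the minimization needed at test time comes with any guarantee. In Euclidean space the same hypotheses give the rate $n^{-1/2}$ and an easy minimization, so one may hope that geodesic convexity is enough for both.

These questions are tied to the uniqueness of Fréchet means. If the curvature is at most $1$, means are unique on convex sets of *radius* less than $\pi/2$ [11, 1, 22]; see [4, 19] for recent developments. Kendall's propeller [12] shows that unique geodesics do not suffice for the convexity properties behind such results, but it gives no threshold. In terms of the *diameter*, that is, of the largest value of the loss, the available tool is Jung's inequality [14, 6]. It compares a set with the vertices of a regular spherical simplex, and therefore stops at diameter $\arccos(-1/d)=\pi/2+\Theta(1/d)$. Balser and Lytchak [3, Thm. 1.3] proved by compactness that diameter and radius are separated in CAT(1) spaces of dimension at most $d$ and radius at most $r<\pi$. They asked for the optimal separation when $r\ge\pi/2$ [3, Rem. 1.1].

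Our main contribution is to show that the critical diameter is $\pi/2+\Theta(d^{-2/3})$. In one direction, we use convexity to go beyond Jung's inequality. In the other, we construct smooth manifolds that satisfy all the hypotheses of [18] and match the new bound. On these manifolds the rate of [18] is optimal among all estimators, and the test-time problem is intractable. Fréchet means are known to be hard to compute in some spaces with multiple geodesics [15], whereas in our examples geodesics are unique.

Section 2 recalls the estimator. Section 3 gives the geometric results and their statistical consequences, and Section 4 treats optimization. Complete proofs are in the appendix.

## 2 Structured Prediction with the Squared Geodesic Loss

Let $\mathcal Y$ be a compact subset of a $d$-dimensional Riemannian manifold $\mathcal M$. We write $|zy|$ for the geodesic distance and $\triangle(z,y)=|zy|^2$ for the loss. Let $\mathcal X$ be a compact metric space. Given $n$ independent samples $(x_i,y_i)$ from a distribution $\rho$ on $\mathcal X\times\mathcal Y$, we seek $f:\mathcal X\to\mathcal Y$ with small risk $\mathcal E(f)=\int\triangle(f(x),y)\,d\rho$.

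### 2.1 The Estimator

Let $k$ be a continuous positive definite kernel on $\mathcal X$ with $k(x,x)\le1$, and let $\mathcal F$ be its reproducing kernel Hilbert space (RKHS). The estimator of [18] is

$$
\hat f(x)\in\operatorname*{argmin}_{z\in\mathcal Y}\hat F_x(z),\qquad \hat F_x(z)=\sum_{i=1}^n\alpha_i(x)\,\triangle(z,y_i),\qquad \alpha(x)=(\mathbf K+n\lambda I)^{-1}\mathbf K_x, \tag{1}
$$

where $\mathbf K_{ij}=k(x_i,x_j)$ and $(\mathbf K_x)_i=k(x,x_i)$. The weights may be negative. We call the minimization in (1) *decoding*.

### 2.2 Fréchet Means

For a probability measure $\mu$ on $\mathcal Y$, let $F_\mu(z)=\int\triangle(z,y)\,d\mu(y)$. Its minimizers over $\mathcal Y$ are the *Fréchet means* of $\mu$. Write $F_x$ for $F_{\rho(\cdot|x)}$. An optimal predictor $f^*$ selects a minimizer of each $F_x$, and

$$
\mathcal E(f)-\mathcal E(f^*)=\int\big(F_x(f(x))-\min F_x\big)\,d\rho_{\mathcal X}(x).
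$$

## 3 Characterization of the Critical Diameter

A set is geodesically convex if any two of its points are joined by a unique minimizing geodesic, and this geodesic lies in the set.

**Assumption 1.** *The manifold $\mathcal M$ is smooth, connected, complete and has no boundary. Its Ricci curvature has a lower bound and its injectivity radius is positive. The set $\mathcal Y$ is compact, geodesically convex, has more than one point, and lies in an open geodesically convex set.*

These are the hypotheses of [18], including the refinement made in its appendix. They imply that $\triangle$ is smooth near $\mathcal Y\times\mathcal Y$, with $\nabla F_\mu(z)=-2\int\log_z y\,d\mu(y)$.

**Assumption 2.** *The sectional curvature is at most $1$ in a neighborhood of $\mathcal Y$.*

This only fixes the unit of length. We call $\mathcal Y$ *admissible* if both assumptions hold. An admissible set is a CAT(1) space [5, II.1A.6 and II.4.9].

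The dimension of a CAT(1) space is the supremum of the covering dimensions of its compact subsets, which equals its geometric dimension [13]. Its radius is $\operatorname{rad}\mathcal Y=\inf_{o\in\mathcal Y}\sup_{y\in\mathcal Y}|oy|$. For $h\in(0,1]$, we say that $\mathcal Y$ is *$h$-centered* if some $o\in\mathcal Y$ satisfies $|oy|\le\arccos h$ for all $y\in\mathcal Y$. Put

$$
\varepsilon_d=\tfrac14(d+1)^{-2/3}.
$$

**Theorem 1 (Critical Diameter).**

*(a) Let $d\ge1$. Every complete CAT(1) space of dimension at most $d$ and diameter at most $\pi/2+\varepsilon_d$ is $\varepsilon_d$-centered.*

*(b) There are absolute constants $C,d_0$ such that, for every $d\ge d_0$, some $d$-dimensional manifold contains an admissible set $\mathcal Y$ with*

$$
\operatorname{diam}\mathcal Y\le\frac\pi2+Cd^{-2/3},\qquad \operatorname{rad}\mathcal Y\ge\frac\pi2,
$$

*on which a probability measure of full support has more than one Fréchet mean.*

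*Sketch of the proof.* The full argument is in Appendices A and B. Write the diameter as $\pi/2+\varepsilon$.

**Step 1: Reduction to $d+1$ points.** By Helly's theorem and duality, it suffices to make any given weighted average of $d+1$ functions $\cos|\cdot\,y_i|$ positive somewhere.

**Step 2: Averaging only some of the points.** Take the barycenter of the $1/(2\varepsilon)$ heaviest points. Their contribution there is at least of order $1/(d\sqrt\varepsilon)$. The barycenter belongs to the space, so the diameter bound applies to it, and the other points contribute at least $-\varepsilon$. The total is positive when $\varepsilon\ll d^{-2/3}$.

**Step 3: A book with a narrow spine.** Place a regular simplex on an equator of a sphere. Lifting its vertices by an angle $\tau$ gives a convex "spine" of diameter $\pi/2+O(1/(\tau d))$. Attach each original vertex to the spine on a separate "page". The radius is then at least $\pi/2$, and a detour through the spine adds only $O(\tau^2)$ to the diameter. The two errors balance at $\tau=d^{-1/3}$.

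**Step 4: Making the book smooth.** We index the pages by one extra coordinate, along which travel is cheap over the spine and expensive elsewhere. Lowering the cost in two symmetric regions of the spine creates two means. ∎

Theorem 1 answers the question of [3] at $r=\pi/2$, up to constant factors.

**Corollary 2 (Diameter and Radius).** *Among complete CAT(1) spaces of dimension at most $d$ and radius in $(0,\pi/2]$, the infimum of $\operatorname{diam}/\operatorname{rad}$ is $1+\Theta(d^{-2/3})$ as $d\to\infty$.*

To use part (a) for learning, we need a quantitative form of the known uniqueness theorem [11, 1, 22].

**Theorem 3 (Gradient Inequality).** *Let $\mathcal Y$ be admissible and $h$-centered. Every probability measure $\mu$ on $\mathcal Y$ has a unique Fréchet mean, and*

$$
F_\mu(z)-\min F_\mu\le h^{-2}\,\|\nabla F_\mu(z)\|^2\qquad\text{for all }z\in\mathcal Y.
$$

Thus the infimum of the diameters of admissible sets on which means can fail to be unique lies between $\pi/2+\varepsilon_d$ and $\pi/2+Cd^{-2/3}$.

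### 3.1 Statistical Consequences

As in [18], let $\mathcal H$ be the Sobolev RKHS on $\mathcal M$ of a fixed order $s>d/2$, with feature map $\psi$. Put $\kappa=\sup_{\mathcal Y}\|\psi\|$ and $g^*(x)=\int\psi(y)\,d\rho(y|x)$. The bound of [18, Thm. 4] holds for any kernel $k$, provided $g^*\in\mathcal H\otimes\mathcal F$. The corresponding minimax risk is

$$
\mathfrak M_n(\mathcal Y)=\sup_{(\mathcal X,k)}\ \inf_{\tilde f}\ \sup_{\rho:\ \|g^*\|_{\mathcal H\otimes\mathcal F}\le2\kappa}\ \mathbb E\big[\mathcal E(\tilde f)-\mathcal E(f^*)\big],
$$

where $\tilde f$ ranges over all estimators based on $n$ samples.

Call $z\in\mathcal Y$ *$\delta$-stationary* for $\hat F_x$ if $\langle\nabla\hat F_x(z),\log_zy\rangle\ge-\delta$ for all $y\in\mathcal Y$. Every local minimizer over $\mathcal Y$ is $0$-stationary.

**Theorem 4 (Minimax Rates).**

*(a) Let $\mathcal Y$ be admissible and $h$-centered, let $g^*\in\mathcal H\otimes\mathcal F$, and take $\lambda=n^{-1/2}$. If $\hat f(x)$ is any measurable choice of a $\delta$-stationary point of $\hat F_x$, then*

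$$
\mathbb E\big[\mathcal E(\hat f)-\mathcal E(f^*)\big]\le h^{-2}\Big(\Lambda^2\big(3\kappa^2+4\|g^*\|_{\mathcal H\otimes\mathcal F}^2\big)\,n^{-1/2}+4\delta\Big),
$$

*where $\Lambda$ depends only on $\mathcal M,\mathcal Y,s$. Moreover, $\mathfrak M_n(\mathcal Y)\asymp n^{-1/2}$. This applies with $h=\varepsilon_d$ whenever $\operatorname{diam}\mathcal Y\le\pi/2+\varepsilon_d$.*

*(b) For the sets of Theorem 1(b), $\mathfrak M_n(\mathcal Y)\asymp n^{-1/4}$.*

The constants in $\asymp$ may depend on $\mathcal M,\mathcal Y,s$. Part (b) shows that the exponent of [18] cannot be improved under its hypotheses, even for the squared geodesic loss.

**Remark 1 (Standard output spaces).** The threshold concerns the worst set of a given diameter, and many larger sets are centered. This includes every compact geodesically convex subset of a round sphere: normalize the point of least norm in its Euclidean convex hull to obtain $o$. After rescaling, it also includes every compact convex subset of the positive definite cone. Theorem 4(a) applies to all of these.

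## 4 Optimization on Geodesically Convex Sets

Below the threshold, Theorem 4(a) shows that decoding only has to reach a stationary point, whatever the signs of the weights. We now compare the two regimes by the cost of minimizing $F_\mu$ for a finitely supported $\mu$. For uniform $\mu$ this is an instance of (1), obtained when all training inputs equal the test point.

A *geodesic query* specifies a geodesic segment, either by two endpoints in $\mathcal Y$, or by a starting point, a direction and a length at most $\pi$. The answer is the segment together with the germ of the metric along it. Such queries provide the loss, all its derivatives, the exponential and logarithm maps, and parallel transport.

**Theorem 5 (Query Complexity).**

*(a) Let $\mathcal Y$ be admissible with $\operatorname{diam}\mathcal Y\le\pi/2+\varepsilon_d$, and let $0<\epsilon\le1$. A randomized algorithm using $O(d^{14/3}\epsilon^{-2})$ geodesic queries returns $z$ with $\mathbb E F_\mu(z)\le\min F_\mu+\epsilon$. The implied constant is absolute.*

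*(b) There are absolute constants $c,C,d_0>0$ with the following property. For $d\ge d_0$ there are a $d$-dimensional manifold, a subset $\mathcal Y$, a uniform measure $\mu$ on at most $d$ points, and a family of metrics, each making $\mathcal Y$ admissible with diameter at most $\pi/2+Cd^{-2/3}$. For every randomized algorithm making at most $e^{cd}$ geodesic queries, there is a metric in the family for which its output $z\in\mathcal Y$ satisfies*

$$
F_\mu(z)\ge\min F_\mu+c\,d^{-2/3}
$$

*with probability at least $1/2$. The algorithm may know $\mathcal Y$, $\mu$ and the family.*

At accuracy of order $d^{-2/3}$, the worst-case cost therefore jumps from $O(d^6)$ to $e^{\Omega(d)}$. Neither part assumes a uniform lower bound on the curvature. We have not optimized the exponent in (a).

## 5 Conclusions

Geodesic convexity guarantees fast rates and tractable decoding up to diameter $\pi/2+\Theta(d^{-2/3})$, and in general no further. Three questions remain open. The first is the sharp constant in front of $d^{-2/3}$. The second is the threshold under a two-sided curvature bound, since our construction has no uniform lower bound. The third is the question of [3] for radii strictly between $\pi/2$ and $\pi$, where balls are no longer convex and Helly's theorem does not apply.

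# Appendix

The proofs are arranged as follows.

- A: the Jung-type inequality (Theorem 1(a)).
- B: the matching construction (Theorem 1(b) and Corollary 2).
- C: the gradient inequality (Theorem 3).
- D: the minimax rates (Theorem 4).
- E: the query bounds (Theorem 5).

## A Proof of Theorem 1(a)

**Notation and Definitions.** Let $\mathcal Y$ be a complete CAT(1) space of diameter less than $\pi$. Its Euclidean cone consists of the pairs $(t,x)$ with $t\ge0$ and $x\in\mathcal Y$, with metric

$$
d_C\big((t,x),(t',x')\big)^2=t^2+t'^2-2tt'\cos|xx'|.
$$

We identify $y$ with $(1,y)$ and put $\ell_y(t,x)=t\cos|xy|$. We use four published facts.

1. The cone is a complete CAT(0) space [5, II.3.14].
2. In a complete CAT(0) space, for probability weights $b_i$, the function $G(v)=\sum b_i\,d_C(v,y_i)^2$ has a minimizer $v^*$, and $G(v)\ge G(v^*)+d_C(v,v^*)^2$ for all $v$ [20, Props. 4.3 and 4.4].
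3. If $\mathcal Y$ has dimension at most $d$, a finite family of convex subsets has a common point whenever any $d+1$ of them do [9]. This theorem requires geodesics that are unique and depend continuously on their endpoints, as they are here. Balls of radius less than $\pi/2$ are convex [5, II.1.4].
4. In a complete CAT(0) space, a family of bounded closed convex sets has a common point whenever every finite subfamily does [16, Thm. 14].

Since $\ell_y(v)=\lim_{R\to\infty}\big(R-d_C(v,(R,y))\big)$, Fact 1 shows that $\ell_y$ is concave.

**Lemma 6.** *If $b_i\ge0$ and $Q=\sum_{i,j}b_ib_j\cos|y_iy_j|>0$, then $\sup_x\sum_ib_i\cos|xy_i|\ge\sqrt Q$.*

*Proof.* Normalize so that $\sum b_i=1$, and let $\sigma$ be the positive part of the supremum. Since $G(t,x)=t^2-2t\sum b_i\cos|xy_i|+1$, we have $G(v^*)=1-\sigma^2$. Apply Fact 2 at $v=y_j$ and average with weights $b_j$. This gives $2-2Q\ge2G(v^*)$, so $\sigma^2\ge Q$. ∎

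*Proof of Theorem 1(a).* Write $\varepsilon=\varepsilon_d$. Then $\varepsilon<0.16$, $1/(d+1)=(4\varepsilon)^{3/2}$, and $\cos|xy|\ge-\varepsilon$ for all $x,y$.

Fix points $y_0,\dots,y_d$ and a probability vector $w$. Let $m=\lfloor1/(2\varepsilon)\rfloor$. As $1/(2\varepsilon)>3$, we have $m\ge3/(8\varepsilon)$. Obtain $b$ from $w$ by keeping its $\min(m,d+1)$ largest entries and setting the others to zero. The total mass $\beta$ of $b$ is at least $\min(1,m/(d+1))$, and

$$
\sum_{i,j}b_ib_j\cos|y_iy_j|\ge\sum_ib_i^2-\varepsilon\beta^2\ge\beta^2\Big(\frac1m-\varepsilon\Big)\ge\frac{\beta^2}{2m}.
$$

Moreover,

$$
\frac{\beta}{\sqrt{2m}}\ge\min\Big(\sqrt\varepsilon,\ \frac{\sqrt{m/2}}{d+1}\Big)\ge\min\big(\sqrt\varepsilon,\ 2\sqrt3\,\varepsilon\big)\ge\frac52\,\varepsilon .
$$

The discarded entries contribute at least $-\varepsilon$ at every point. Lemma 6 therefore gives

$$
\sup_x\sum_iw_i\cos|xy_i|\ge\tfrac32\,\varepsilon. \tag{2}
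$$

Let $A$ be the set of $a\in\mathbb R^{d+1}$ for which some $v=(t,x)$ with $t\le1$ satisfies $a_i\le\ell_{y_i}(v)$ for all $i$. It is convex, because the $\ell_{y_i}$ are concave and $\{t\le1\}$ is convex. If $A$ were disjoint from $[\varepsilon,\infty)^{d+1}$, separation would give a probability vector $w$ with $\langle w,a\rangle\le\varepsilon$ on $A$. This contradicts (2). Hence some $x$ has $\cos|xy_i|\ge\varepsilon$ for all $i$.

Thus any $d+1$ closed balls of radius $\arccos\varepsilon$ meet. By Fact 3, any finitely many do. Fact 4, applied to the sets $\{t\le1,\ \ell_y\ge\varepsilon\}$, gives a point $(t,o)$ with $t\le1$ and $t\cos|oy|\ge\varepsilon$ for every $y$. Then $\cos|oy|\ge\varepsilon$ for every $y$. ∎

## B Proof of Theorem 1(b) and Corollary 2

**Notation and Definitions.** Throughout, $d$ is sufficiently large and the constants in $O(\cdot)$ are absolute. Put

$$
N=\lfloor(d-1)/2\rfloor,\qquad N'=d-1-N,\qquad \tau=N^{-1/3}.
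$$

Split $\mathbb R^d=\mathbb R^N\oplus\mathbb Ro\oplus\mathbb R^{N'}$ orthogonally, with $o$ a unit vector. Let $S$ be the unit sphere, with round metric $G_S$. Let $u_0,\dots,u_N\in\mathbb R^N$ be the unit vertices of a regular simplex, so that $\sum u_i=0$ and $\langle u_i,u_j\rangle=-\tau^3$ for $i\ne j$. The *spine* and the *pages* are the closed convex cones

$$
K=\Big\{\sum_ia_iu_i+s\,o+\zeta\ :\ a_i\ge0,\ \zeta\in\mathbb R^{N'},\ \tau\sum_ia_i+\|\zeta\|\le s\Big\},\qquad P_i=K+\mathbb R_+u_i .
$$

They are invariant under the orthogonal map $\iota$ that changes the sign of $\zeta$.

### B.1 Auxiliary Results

**Lemma 7.** *For unit vectors $x\in P_i$ and $x'\in P_j$, we have $x+2\tau o\in K$ and $\langle x,x'\rangle\ge-8\tau^2$.*

*Proof.* Write $x=q+tu_i$ with $t\ge0$ and $q\in K$, and let $a,s,\zeta$ represent $q$. Then $s=\langle x,o\rangle\le1$ and $\langle q,u_i\rangle\ge-\tau^3\sum a_l\ge-\tau^2$. Hence $t\le1+\tau^2\le2$.

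Absorb $t$ into $a_i$ and put $\sigma=s-\|\zeta\|\in[0,1]$. The coefficients of $x$ then satisfy $\tau\sum a_l\le\sigma+2\tau$, which proves the first claim. With the same notation for $x'$,

$$
\langle x,x'\rangle\ge ss'-\|\zeta\|\|\zeta'\|-\tau^3\sum a_l\sum a'_l\ge\sigma\sigma'-\tau(\sigma+2\tau)(\sigma'+2\tau)\ge-8\tau^2.\qquad∎
$$

We now interpolate between the pages. Choose a continuous path $p:\mathbb R\to S$, constant on each side of $[0,1]$, with $p(i/N)=u_i$. Between consecutive vertices it follows the quarter circles from $u_i$ to $o$ and from $o$ to $u_{i+1}$. Each cone $Q_\theta=K+\mathbb R_+p(\theta)$ lies in a page. By Lemma 7, $\|q+tp(\theta)\|^2\ge(1-8\tau^2)(\|q\|^2+t^2)$ for $q\in K$ and $t\ge0$. It follows that $Q_\theta\cap S$ is compact and varies continuously with $\theta$.

Call a function on $S$ *sublinear* if its $1$-homogeneous extension is convex. For a smooth function $u$, this means $\operatorname{Hess}_Su+u\,G_S\succeq0$. Positive constants are sublinear.

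We will smooth functions by averaging over rotations near the identity, using a smooth density on $SO(d)$ that depends only on the Frobenius distance to the identity. This preserves sublinearity and $\iota$-invariance.

**Lemma 8.** *There are smooth $\iota$-invariant functions $b:S\times\mathbb R\to\mathbb R$ and $D:S\to[0,\infty)$, both sublinear in $x\in S$, such that the sets*

$$
\mathcal Y=\{(x,\theta):b\le0,\ 0\le\theta\le1\},\qquad\Sigma=\mathcal Y\cap\{b=0\}
$$

*have the following properties.*

1. *If $\theta\in[0,1]$ and $x\in Q_\theta\cap S$, then $b(x,\theta)<0$. If $(x,\theta)\in\mathcal Y$, then $x$ is within spherical distance $\tau^2$ of $Q_\theta\cap S$.*
2. *$D=0$ on $K\cap S$.*
3. *On $\Sigma$ we have $\operatorname{Hess}_Sb\succ0$, $D>0$ and $\langle\nabla_SD,\nabla_Sb\rangle>0$.*

*Proof.* Let $m_\theta=o+\frac\tau2p(\theta)$. Every nonzero $q\in K$ satisfies $\|q\|<\frac2\tau\langle q,o\rangle$, and $\langle p(\theta),o\rangle\ge0$. So $\langle\cdot,m_\theta\rangle$ is positive on $Q_\theta\setminus\{0\}$. With $\eta=\tau^2/6$ and $\operatorname{dist}$ the Euclidean distance, set

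$$
b_0(x,\theta)=\operatorname{dist}(x,Q_\theta)-\eta\langle x,m_\theta\rangle .
$$

This function is continuous, sublinear in $x$, and negative on $Q_\theta\cap S$. Where $b_0\le\eta$, we have $\operatorname{dist}(x,Q_\theta)\le\tau^2/2$.

Obtain $b$ by averaging $b_0$ over rotations, mollifying in $\theta$, and adding a constant $\delta_0>0$. If the smoothing is fine enough and $\delta_0$ is small enough, Property 1 holds by compactness. Also $\operatorname{Hess}_Sb+b\,G_S\succeq\delta_0G_S$, so $\operatorname{Hess}_Sb\succ0$ on $\Sigma$.

Let $-2\delta_1<0$ be the maximum of $b$ on $(K\cap S)\times[0,1]$. Let $\tilde K$ be the cone over

$$
\{x\in S:\ b(x,\theta)+\delta_1\le0\ \text{ for all }\theta\in[0,1]\}.
$$

It is closed and convex, and contains $K\cap S$ in its interior. The function $D_0=\operatorname{dist}(\cdot,\tilde K)$ is sublinear. Outside $\tilde K$ it is $C^1$, with Euclidean gradient $(x-\Pi x)/D_0(x)$, where $\Pi$ is the projection onto $\tilde K$.

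Take $(x,\theta)\in\Sigma$. Then $x\notin\tilde K$. By Property 1 and Lemma 7, $x$ is within $O(\tau)$ of $K$, so $\Pi x\ne0$. Let $\nu$ be the gradient at $x$ of the homogeneous extension of $b(\cdot,\theta)$. Euler's identity gives $\langle\nu,x\rangle=0$, so $\nu=\nabla_Sb$. Convexity gives $\langle\nu,\Pi x\rangle\le b(\Pi x,\theta)<0$. Therefore $\langle\nabla_SD_0,\nabla_Sb\rangle>0$ on $\Sigma$.

Let $D$ be the average of $D_0$ over rotations sufficiently close to the identity. It vanishes on $K\cap S$. It is $C^1$-close to $D_0$ on the projection of $\Sigma$ to $S$, which is compact and disjoint from $\tilde K$. This proves Properties 2 and 3. ∎

### B.2 The Manifolds

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $[-\frac18,\frac18]$ and $1$ outside $(-\frac14,\frac14)$. Fix an absolute constant $\gamma\in(0,\frac12]$ with $\gamma(\|\chi'\|_\infty+\|\chi''\|_\infty)\le\frac12$. For $v\in\mathbb R^{N'}$, either zero or a unit vector, define

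$$
w_v(x)=1-\gamma\chi(\langle x,v\rangle),\qquad W_v=LD+\tau w_v,\qquad G_v=G_S+W_v(x)^2\,d\theta^2 .
$$

The constant $L$ is chosen below. By the choice of $\gamma$, the function $w_v$ is sublinear, takes values in $[\frac12,1]$, and has gradient of norm at most $1$. Let $\mathcal M_v=(S\times\mathbb R,G_v)$.

We use the following case of [2, Thm. 1.1]. *Let $B$ be a compact CAT(1) space and let $W>0$ be Lipschitz, with $W''+W\ge0$ along unit speed geodesics. Then the warped product $B\times_W\mathbb R$ is CAT(1).*

Thus $\mathcal M_v$ is CAT(1). In particular, its sectional curvature is at most $1$ and its injectivity radius is at least $\pi$. It is complete, and its Ricci curvature is bounded because translations in $\theta$ are isometries.

**Lemma 9.** *If $L$ is large enough, then for every $v$ the set $\mathcal Y$ is admissible in $\mathcal M_v$ and has diameter at most $\pi/2+O(\tau^2)$.*

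*Proof.* **Step 1: Diameter.** We bound the distance in $\mathcal M_v$ between $(x,\theta),(x',\theta')\in\mathcal Y$. At a cost of $2\tau^2$, we may assume that $x$ and $x'$ lie in pages. By Lemma 7, their spherical distance $\ell$ is at most $\pi/2+O(\tau^2)$.

A point $q$ of the arc from $x$ to $x'$ has the form $\alpha x+\beta x'$, with $\alpha,\beta\ge0$ and $\alpha+\beta\le1/\cos(\ell/2)\le2$. Hence $q+4\tau o\in K$. Its normalization $\bar q$ is within $O(\tau)$ of $q$. Recall that $W_v\le\tau$ on $K\cap S$.

If $\ell\le1$, go from $x$ to $\bar x$, change $\theta$ there, and continue to $x'$. This path has length at most $1+O(\tau)<\pi/2$.

If $\ell>1$, let $q_1,q_2$ trisect the arc, and consider the broken arc $x,\bar q_1,\bar q_2,x'$. As a function of its two inner vertices, the length of a broken arc is minimal at $(q_1,q_2)$. Its Hessian nearby is bounded by an absolute constant, since the three pieces have lengths in $[\frac14,1]$. So our broken arc has length $\ell+O(\tau^2)$. Its middle piece lies in $K$. Letting $\theta$ change linearly along that piece adds at most $2\tau^2$.

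**Step 2: The Hessian of $b$.** Write $W=W_v$ and $E=W^{-1}\partial_\theta$. For $X$ tangent to $S$, the Hessian in $\mathcal M_v$ is given by

$$
\operatorname{Hess}b(X,X)=\operatorname{Hess}_Sb(X,X),\qquad
\operatorname{Hess}b(X,E)=\frac1W\Big(X\partial_\theta b-\frac{XW}{W}\,\partial_\theta b\Big),
$$

$$
\operatorname{Hess}b(E,E)=\frac{\partial_\theta^2b}{W^2}+\frac{\langle\nabla_SW,\nabla_Sb\rangle}{W}.
$$

As $L\to\infty$, the mixed term tends to $0$ and the last expression tends to $\langle\nabla_SD,\nabla_Sb\rangle/D>0$. Both limits are uniform on $\Sigma$ and in $v$. Fix $L$ so that $\operatorname{Hess}b\succ0$ on $\Sigma$ for every $v$. By compactness, there is $\delta>0$ such that $\operatorname{Hess}b\succ0$ on $\{0\le b\le\delta,\ -\delta\le\theta\le1+\delta\}$.

**Step 3: Convexity.** Points near $\mathcal Y$ are at mutual distance less than $\pi$. They are joined by unique minimizing geodesics, which depend continuously on the endpoints. The coordinate $\theta$ is monotone along geodesics, since $W^2\dot\theta$ is constant. By Step 2, on a geodesic contained in $\{b<\delta,\ -\delta\le\theta\le1+\delta\}$, the function $b$ has no positive interior maximum.

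The set of pairs in $\mathcal Y\times\mathcal Y$ whose geodesic lies in $\mathcal Y$ is therefore open. It is also closed and nonempty. The set $\mathcal Y$ is connected, because each slice at fixed $\theta$ is spherically convex and contains $o$. Hence $\mathcal Y$ is geodesically convex.

Finally, let $U=\{b<\delta',\ -\delta'<\theta<1+\delta'\}$. These sets shrink to $\mathcal Y$ as $\delta'\to0$. For small $\delta'$, geodesics between points of $U$ thus stay in $\{b<\delta\}$. The same maximum principle keeps them in $U$. So $U$ is an open geodesically convex set containing $\mathcal Y$. ∎

### B.3 The Fréchet Means

Let $\mu$ be uniform on the points $y_i=(u_i,i/N)\in\mathcal Y$, for $0\le i\le N$. Let $F^v$ be its Fréchet function in $\mathcal M_v$. Let $V=\frac{N+2}{12N}$ be the variance of $\theta$ under $\mu$.

**Lemma 10.** *We have $F^v\ge\pi^2/4$ for every $v$. For every unit vector $v$,*

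$$
\min_{\mathcal Y}F^v\le\min_{\mathcal Y}F^0-\gamma\tau^2/24 .
$$

*Proof.* The function $\arccos^2$ is convex on $[-1,1]$ and $\sum u_i=0$. So the average of $\arccos^2\langle x,u_i\rangle$ is at least $\pi^2/4$ for every $x\in S$. The projection onto $S$ is $1$-Lipschitz, which gives the first claim. Since $G_0\succeq G_S+\tau^2d\theta^2$, we also get

$$
F^0\ge\pi^2/4+\tau^2V .
$$

For a unit vector $v$, let $x_*=\frac{\sqrt3}2o+\frac12v\in K$. Then $z_*=(x_*,\frac12)\in\mathcal Y$. Consider the arc $x(t)=x_*\cos t+u_i\sin t$, for $0\le t\le\pi/2$. It lies in $K$ when $\tau\sin t\le\frac{\sqrt3-1}2\cos t$, and in particular for $t\le T:=\pi/2-3\tau$. For $t\le\pi/3$ we have $\langle x(t),v\rangle\ge\frac14$, so $w_v^2\le1-\gamma$.

Let $\theta$ move linearly from $\frac12$ to $i/N$ during $[0,T]$, and then stay constant. Cauchy–Schwarz, applied to the length of this path, gives

$$
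|z_*y_i|^2\le\frac{\pi^2}4+\tau^2\Big(\frac iN-\frac12\Big)^2\cdot\frac\pi2\cdot\frac{T-\gamma\pi/3}{T^2}.
$$

The product of the last two factors tends to $1-2\gamma/3$ as $d\to\infty$. For large $d$ we obtain $F^v(z_*)\le\pi^2/4+\tau^2V(1-\gamma/2)$. The claim follows since $V\ge1/12$. ∎

*Proof of Theorem 1(b).* Fix a unit vector $v$. Lemma 9 gives admissibility and the diameter bound. The inequality $F^v\ge\pi^2/4$ gives $\operatorname{rad}\mathcal Y\ge\pi/2$.

The map $\iota$ is an isometry of $\mathcal M_v$ that preserves $\mathcal Y$ and fixes each $y_i$. Suppose it fixes $z\in\mathcal Y$. By uniqueness, it fixes the geodesics from $z$ to the $y_i$ pointwise. These geodesics then lie in $\{\zeta=0\}$, where $G_v=G_0$. Hence

$$
F^v(z)\ge F^0(z)\ge\min F^v+\gamma\tau^2/24 .
$$

Let $\mu'$ be a mixture of $\mu$ with an $\iota$-invariant probability measure of full support. If the latter has small enough weight, this gap shows that no Fréchet mean of $\mu'$ is fixed by $\iota$. Any mean $z$ then gives a second mean $\iota z\ne z$. ∎

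*Proof of Corollary 2.* Scaling a metric up preserves the CAT(1) property. For the lower bound we may therefore assume that the radius is $\pi/2$. Theorem 1(a) then forces the diameter to exceed $\pi/2+\varepsilon_d$.

For the upper bound, consider the convex sets $\mathcal Y\cap\{\theta\le t\}$ for $t\in[0,1]$. They vary continuously in the Hausdorff distance, because $b(\cdot,\theta)$ is sublinear and negative at $o$. At $t=0$ the set is a convex subset of a round sphere with no antipodal pair, so its radius is less than $\pi/2$ by Remark 1. At $t=1$ the radius is at least $\pi/2$. One of these sets therefore has radius exactly $\pi/2$, and its diameter is at most $\pi/2+O(d^{-2/3})$. ∎

## C Proof of Theorem 3

Let $\mathcal Y$ be admissible and $h$-centered at $o$. Fix $\mu$, write $F=F_\mu$, and let $z^*$ be a minimizer of $F$. Put

$$
c(z)=\cos|oz|\in[h,1],\qquad \Phi(z)=\frac{1-\cos|zz^*|}{c(z)}\in[0,2/h].
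$$

Potentials of this form go back to Jäger and Kaul [10] and Kendall [11]. For $z,y\in\mathcal Y$, let $z_t(y)$ be the point at fraction $t$ of the geodesic from $z$ to $y$.

**Lemma 11.** *There is an absolute constant $C_1\ge1$ such that, for all $z\in\mathcal Y$ and $t\in[0,1]$,*

$$
\int\Phi(z_t(y))\,d\mu(y)\le\Phi(z)-\frac t{c(z)}\Big(\frac{F(z)-F(z^*)}2+h\Phi(z)\Big)+C_1h^{-6}t^2 .
$$

*Proof.* Fix $y$ and let $r=|zy|\le2\arccos h$. Put $\alpha=\sin((1-t)r)/\sin r$ and $\beta=\sin(tr)/\sin r$, interpreted as limits if $r=0$. Since $\cos(r/2)\ge h$, we have

$$
1\le\alpha+\beta\le1/h,\qquad 1\le r/\sin r\le\pi/(2h).
$$

In the cone of Appendix A, the geodesic spans a flat sector in which $z_t(y)=\alpha z+\beta y$. The functions $\ell_{z^*}$ and $\ell_o$ are concave and homogeneous, so

$$
\cos|z^*z_t(y)|\ge A(t):=\alpha\cos|z^*z|+\beta\cos|z^*y|,\qquad c(z_t(y))\ge B(t):=\alpha c(z)+\beta c(y)\ge h .
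$$

Thus $\Phi(z_t(y))\le\Psi(t):=(1-A(t))/B(t)$, with equality at $t=0$. The functions $A,B$ and their first two derivatives are $O(1/h)$, so $|\Psi''|=O(h^{-6})$. Differentiating at $0$ gives

$$
c(z)\Psi'(0)=\frac r{\sin r}\big(\cos r-\cos|z^*y|-\Phi(z)c(y)\big)\le\frac{|z^*y|^2-r^2}2-h\Phi(z).
$$

The inequality uses the tangent line of the convex function $\arccos^2$ at $\cos r$, whose slope is $-2r/\sin r$. Apply Taylor's formula and integrate in $y$. ∎

*Proof of Theorem 3.* Let $t\to0$ in Lemma 11 and use $\int\log_zy\,d\mu=-\frac12\nabla F(z)$. We get

$$
F(z)-F(z^*)+2h\Phi(z)\le c(z)\,\langle\nabla\Phi(z),\nabla F(z)\rangle. \tag{3}
$$

The quotient rule gives

$$
c\,\|\nabla\Phi\|\le\sin|zz^*|+\Phi\le\sqrt{2\Phi}+\sqrt{2\Phi/h}\le\sqrt{8\Phi/h}.
$$

Therefore

$$
F(z)-F(z^*)\le\sqrt{8\Phi/h}\;\|\nabla F\|-2h\Phi\le h^{-2}\|\nabla F\|^2 .
$$

If $z$ is any minimizer, then $\langle\nabla F(z),\log_zy\rangle\ge0$ for all $y\in\mathcal Y$. Integrating in $y$ gives $\nabla F(z)=0$. Then (3) gives $\Phi(z)=0$, so $z=z^*$. ∎

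## D Proof of Theorem 4

### D.1 Upper Bounds

Choose a smooth cutoff $\omega$ that equals $1$ on $\mathcal Y$ and has compact support in the open convex set of Assumption 1. For $z$ near $\mathcal Y$, the map $\varphi(z)=\omega\,\triangle(z,\cdot)\in\mathcal H$ is $C^1$. Put $\Lambda=\sup_{\mathcal Y}\|d\varphi\|$. With $\hat g(x)=\sum\alpha_i(x)\psi(y_i)$, we have

$$
\hat F_x(z)=\langle\varphi(z),\hat g(x)\rangle,\qquad F_x(z)=\langle\varphi(z),g^*(x)\rangle .
$$

We bound the error of $\hat g$ by the leave-one-out argument of [23]. Let $R(g)=\mathbb E\|\psi(y)-g(x)\|^2$. Fit ridge regression to $n+1$ samples, using the sum of squared residuals plus the penalty $n\lambda\|g\|^2$. Removing a sample multiplies its residual by at most $1+1/(n\lambda)$, by the Sherman–Morrison formula and $k(x,x)\le1$. Exchangeability and comparison of the penalized objective with its value at $g^*$ give

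$$
\mathbb ER(\hat g)\le\big(1+\tfrac1{n\lambda}\big)^2\big(R(g^*)+\lambda\|g^*\|_{\mathcal H\otimes\mathcal F}^2\big).
$$

Since $R(g^*)\le\kappa^2$ and $\lambda=n^{-1/2}$, this yields

$$
\mathbb E\|\hat g-g^*\|^2_{L^2(\rho_{\mathcal X})}\le\big(3\kappa^2+4\|g^*\|_{\mathcal H\otimes\mathcal F}^2\big)\,n^{-1/2}. \tag{4}
$$

With exact decoding, the excess risk at $x$ is at most $2\sup_{\mathcal Y}\|\varphi\|\,\|\hat g(x)-g^*(x)\|$. So $\mathfrak M_n(\mathcal Y)=O(n^{-1/4})$ for every admissible set, as in [18].

Now let $\mathcal Y$ be $h$-centered and let $z$ be $\delta$-stationary for $\hat F_x$. Integrating the stationarity condition against $\rho(\cdot|x)$ gives $\langle\nabla\hat F_x(z),\nabla F_x(z)\rangle\le2\delta$. Hence

$$
\|\nabla F_x(z)\|^2\le\|\nabla F_x(z)-\nabla\hat F_x(z)\|^2+4\delta\le\Lambda^2\|\hat g(x)-g^*(x)\|^2+4\delta .
$$

Theorem 3 and (4) give the upper bound in part (a).

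### D.2 Lower Bounds

Both lower bounds follow from Assouad's method [21].

**Lemma 12.** *Let $\mu$ be a probability measure on $\mathcal Y$, and let $\xi$ be measurable with $|\xi|\le1$ and $\int\xi\,d\mu=0$. Put $m=\lceil\sqrt n\rceil$, $t=1/(4\sqrt m)$ and $\mu_\pm=(1\pm t\xi)\mu$. Then*

$$
\mathfrak M_n(\mathcal Y)\ge\Gamma/4,\qquad\text{where}\quad\Gamma=2\min F_\mu-\min F_{\mu_+}-\min F_{\mu_-}.
$$

*Proof.* Take $\mathcal X=\{1,\dots,m\}$ with the uniform distribution and the kernel $k(x,x')=\frac12(1+\mathbf 1_{x=x'})$. For $\sigma\in\{\pm1\}^m$, let $\rho_\sigma(\cdot|x)=\mu_{\sigma_x}$. Then

$$
g^*(x)=\int\psi\,d\mu+t\sigma_x\int\psi\,\xi\,d\mu,\qquad\text{so}\qquad\|g^*\|_{\mathcal H\otimes\mathcal F}^2\le2\kappa^2+2mt^2\kappa^2\le4\kappa^2 .
$$

The $\chi^2$ divergence between $\mu_+$ and $\mu_-$ is at most $8t^2$. If two sign vectors differ only at $x$, the Kullback–Leibler divergence between their sample laws is thus at most $8nt^2/m\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

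Since $F_{\mu_+}+F_{\mu_-}=2F_\mu$, the two excess risks of any prediction at $x$ sum to at least $\Gamma$. The average of their expectations under the two sample laws is therefore at least $\Gamma/4$. Average over $\sigma$ and $x$. ∎

For part (a), take $\mu$ uniform on two points $a\ne a'$, with $\xi(a)=1$ and $\xi(a')=-1$. Then $\min F_\mu=|aa'|^2/4$ and $\min F_{\mu_\pm}=(1-t^2)|aa'|^2/4$. So $\Gamma=t^2|aa'|^2/2\asymp n^{-1/2}$.

For part (b), take $\mu$ of full support with two means $a\ne a'$. Let $\xi=\pi^{-2}(\triangle(a,\cdot)-\triangle(a',\cdot))$. Then $|\xi|\le1$, and $\int\xi\,d\mu=0$ because both points are means. Also $\int\xi^2d\mu>0$, because $\xi$ is continuous and $\xi(a)\ne0$. Hence

$$
\Gamma\ge2\min F_\mu-F_{\mu_+}(a')-F_{\mu_-}(a)=t\,\pi^2\!\int\xi^2d\mu\asymp n^{-1/4}.
$$

This completes the proof of Theorem 4. ∎

## E Proof of Theorem 5

*Proof of (a).* We use the inductive mean of [20] with a constant step. Start at a point $z^0$ in the support of $\mu$. At step $j$, draw $y\sim\mu$ and let $z^{j+1}$ be the point at fraction $t$ of the geodesic from $z^j$ to $y$. Each step is one query. Return $z^J$, with $J$ uniform on $\{0,\dots,T-1\}$.

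By Theorem 1(a), Lemma 11 applies with $h=\varepsilon_d$. Summing it over the steps, and using $c(z)\le1$ and $0\le\Phi\le2/h$, gives

$$
\mathbb EF_\mu(z^J)-\min F_\mu\le\frac4{htT}+2C_1h^{-6}t .
$$

Take $t=\epsilon h^6/(4C_1)$ and $T=\lceil8/(ht\epsilon)\rceil$. The right side is at most $\epsilon$, and $T=O(h^{-7}\epsilon^{-2})=O(d^{14/3}\epsilon^{-2})$. ∎

*Proof of (b).* Use $\mathcal Y$, $\mu$ and the metrics $G_v$, $\|v\|=1$, of Appendix B. We hide a random direction, as is customary in oracle lower bounds [17].

Fix the random bits of an algorithm making at most $T$ queries, and run it with the metric $G_0$. It produces at most $T$ segments and an output $z$. Add the $N+1$ segments from $z$ to the points $y_i$. Each segment has length at most $\pi$, so its projection to $S$ lies within distance $1/16$ of a set of $26$ points of $S$.

Let $v$ be uniform on the unit sphere of $\mathbb R^{N'}$. For each fixed $x\in S$, the spherical cap bound gives

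$$
\mathbb P\big(|\langle x,v\rangle|\ge1/16\big)\le2e^{-N'/512}.
$$

Outside an event of probability at most $52(T+N+1)e^{-N'/512}$, we therefore have $|\langle x,v\rangle|<1/8$ along all the segments. In that case $G_v=G_0$ in a neighborhood of each segment, so each is a $G_v$-geodesic of the same length. Those specified by endpoints have length less than $\pi$, and so they are the minimizing geodesics of $\mathcal M_v$.

The run with $G_v$ then receives the same answers and returns the same point $z$. By Lemma 10,

$$
F^v(z)=F^0(z)\ge\min F^v+\gamma\tau^2/24 .
$$

Since $N'\ge(d-1)/2$, the exceptional probability is at most $1/2$ when $T\le e^{d/2000}$ and $d$ is large. Averaging over the random bits gives a unit vector $v$ for which the last inequality holds with probability at least $1/2$. Finally $\tau^2\ge d^{-2/3}$, so we may take $c=\min(1/2000,\gamma/24)$. ∎
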